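# How many local cones describe the standard imset polytope?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studený, Vomlel and Hemmecke showed that the Bayesian network (BN) structures over $n$ variables are the vertices of a polytope $\mathsf P$. The edges from a vertex to its geometric neighbors span a *local cone* containing $\mathsf P$. For three variables, two local cones already intersect in $\mathsf P$. We determine how far such a description can be carried. Let $s_n\ge 2^{n(n-1)/2}$ be the number of BN structures. For all sufficiently large $n$, the least number of local cones whose intersection is $\mathsf P$ lies between $2^{-10n}s_n$ and $n2^{1-n}s_n+1$. Thus all local cones are needed, up to a factor polynomial in the dimension $2^n-n-1$.

The lower bound comes from an explicit family of facets with zero-one coefficients. For large $n$, at least $2^{-28n}s_n$ of them are pairwise disjoint. The lower bound persists if the intersection is only required to give the correct optimal BIC value for binary databases of arbitrary length.

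*Keywords:* Learning Bayesian networks; Standard imset; Geometric neighborhood; Facet; Linear programming relaxation

## 1. Introduction

This paper is motivated by the use of linear programming in learning a Bayesian network (BN) structure. Every BN structure over $n$ variables is encoded by a vector, its *standard imset*, and the usual quality criteria are affine functions of this vector [6]. Studený, Vomlel and Hemmecke [8] proved that the standard imsets are the vertices of a polytope $\mathsf P$ of dimension $2^n-n-1$. They asked for a classification of its facets, which would open the learning task to the simplex method.

Their paper suggests a way to organize such a classification. The edges from a vertex to its *geometric neighbors* span a cone containing $\mathsf P$, which we call the *local cone* of the vertex. Its inequalities are those of the facets through the vertex. For three variables, five of the thirteen facets contain the complete graph and the other eight contain the empty graph [8, Example 1]. Hence two local cones describe the polytope. One may hope that, in general, it is enough to understand the local cones of a moderate number of simple structures.

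Later work gave some support to this hope. Studený and Vomlel [7] introduced two classes of valid inequalities, conjectured that they describe $\mathsf P$, and confirmed this for $n\le4$. The conjecture would imply that $2^n+1$ local cones suffice (Example 2 below). It was refuted for $n=5$ by Orlinskaya, as reported by Cussens, Haws and Studený [2], but a counterexample for one $n$ does not tell how many cones are needed. For the related family-variable polytope, the monotonicity of facet coefficients [3] implies that every facet contains the empty graph or one of the $n!$ complete acyclic graphs. Various sub-polytopes of $\mathsf P$, and their interventional analogues, are studied in [1,4,10]. We know of no earlier lower bound on the number of local cones that grows with $n$.

Our main result is that the hope fails almost as badly as it can. Let $s_n$ be the number of all BN structures. For large $n$, at least $2^{-10n}s_n$ local cones are needed, while $n2^{1-n}s_n+1$ suffice. So the best possible saving over using all the cones is a factor $2^{\Theta(n)}$, although $s_n\ge2^{n(n-1)/2}$.

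The proof constructs facets that nearly prescribe a graph. The difficulty is that a facet must have $2^n-n-1$ affinely independent vertices, so its graphs must exhibit exponentially many parent sets. We order the variables and, for almost every node, prescribe its parents among the earlier nodes *up to complementation*. This loses only one bit per node. It also allows any one node to be moved to the end of the ordering, because one of two complementary sets avoids it. There the node can take many different parent sets. Together with a conflict among four further nodes, this freedom is enough to produce a facet.

Sections 2 and 3 fix the notation, and Section 4 states the main result. Section 5 describes the facets. Section 6 shows that none of the required cones can be spared when the criterion is BIC. The longer proofs are in the appendices.

## 2. Basic concepts

### 2.1. Bayesian network structures

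Let $N$ be a set of $n\ge2$ variables. By a *graph* we mean an acyclic directed graph $H$ over $N$, and $pa_H(i)$ is the set of parents of $i$. An ordering of $N$ is *consistent* with $H$ if all parents precede their children.

Two graphs define the same BN structure if and only if they have the same underlying undirected graph and the same immoralities, that is, induced subgraphs $i\to k\leftarrow j$ [9]. Every undirected graph has between $1$ and $n!$ acyclic orientations. Therefore the number $s_n$ of BN structures satisfies

$$2^{\binom n2}\le s_n\le n!\,2^{\binom n2}.\tag{1}$$

### 2.2. Standard imsets

We regard real functions on the power set of $N$ as vectors, with $\langle m,u\rangle=\sum_{A\subseteq N}m(A)u(A)$. Let $\delta_A$ be the unit vector indexed by $A$. The *standard imset* of $H$ is

$$u_H=\delta_N-\delta_\emptyset+\sum_{i\in N}\big(\delta_{pa_H(i)}-\delta_{pa_H(i)\cup\{i\}}\big).$$

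Two graphs have the same standard imset exactly when they define the same BN structure [6]. Complete graphs have the zero imset.

For a set function $m$, a node $i$ and $B\subseteq N\setminus\{i\}$, the *$m$-gain* of $i$ with parents $B$ is

$$m(i\,|\,B)=m(B)-m(B\cup\{i\}).$$

Then

$$\langle m,u_H\rangle=m(N)-m(\emptyset)+\sum_{i\in N}m(i\,|\,pa_H(i)).\tag{2}$$

A function is *modular* if it has the form $m(A)=\alpha+\sum_{i\in A}\alpha_i$. Let $\mathsf L$ be the orthogonal complement of the modular functions. By Theorem 4 of [8] and its proof, the standard imsets are the vertices of a polytope $\mathsf P$ whose affine hull is $\mathsf L$, and $\dim\mathsf L=2^n-n-1$.

## 3. Some geometric concepts

The two lemmas of this section are standard polyhedral arguments adapted to $\mathsf P$. See [11] for background.

### 3.1. Local cones

For a vertex $u$, let $geo(u)$ be the set of vertices joined to $u$ by an edge of $\mathsf P$. The *local cone* at $u$ is

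$$loc(u)=u+\operatorname{cone}\{v-u:\ v\in geo(u)\}.$$

It contains $\mathsf P$ [8, Lemma 7], so it equals $u+\operatorname{cone}(\mathsf P-u)$. Every non-empty set $\mathsf R$ of vertices thus gives a relaxation

$$\mathsf P_{\mathsf R}=\bigcap_{u\in\mathsf R}loc(u)\supseteq\mathsf P.$$

We write $\tau(n)$ for the least size of a set $\mathsf R$ with $\mathsf P_{\mathsf R}=\mathsf P$.

**Lemma 1.** *One has $\mathsf P_{\mathsf R}=\mathsf P$ if and only if every facet of $\mathsf P$ contains a vertex from $\mathsf R$.*

**Proof.** A point $x\in\mathsf L$ lies in $loc(u)$ if and only if $u+\varepsilon(x-u)\in\mathsf P$ for small $\varepsilon>0$. This holds exactly when $x$ satisfies the facet inequalities that are tight at $u$. So $\mathsf P_{\mathsf R}$ is defined within $\mathsf L$ by the facets meeting $\mathsf R$. The claim follows because no facet inequality is redundant. □

### 3.2. Recognizing facets

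Given an inequality $\langle g,u\rangle\le r$ valid for $\mathsf P$, call a graph $H$ *tight* if $\langle g,u_H\rangle=r$. Call a function $m$ *balanced* if $\langle m,u_H\rangle$ is the same for all tight $H$. The balanced functions form a linear space containing $g$ and the modular functions.

**Lemma 2.** *Suppose that some graphs, but not all, are tight.*

*(a) If every balanced function is a multiple of $g$ plus a modular function, then the inequality defines a facet.*

*(b) Let $H$ be tight, and let all nodes of $B$ precede $i$ in an ordering consistent with $H$. If $g(i\,|\,B)=g(i\,|\,pa_H(i))$, then $m(i\,|\,B)=m(i\,|\,pa_H(i))$ for every balanced $m$.*

**Proof.** (a) The balanced functions are the orthogonal complement of the differences of tight imsets. They have dimension at most $n+2$, so the face has dimension at least $2^n-n-2$. It is a proper face, hence a facet.

(b) Replacing $pa_H(i)$ by $B$ gives an acyclic graph, which is tight by (2). Now apply (2) to $m$ and both graphs. □

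**Example 1.** The list of facets in [8] gives $\tau(3)=2$. For $N=\{1,2,3,4\}$, the complete and the empty graph no longer suffice. We illustrate Lemma 2 on a known facet (see [2,7]) that shows this.

Let $g$ be the indicator of the class $\mathcal A$ of sets containing the node $1$ or at least two other nodes. All $g$-gains are non-positive. Hence $\langle g,u\rangle\le1$ is valid, and a graph is tight exactly when all its gains vanish. The complete and the empty graph both give the value $0$.

Any node $i$ can come last in an ordering consistent with a tight graph: give node $1$ two parents other than $i$, and use no other arrows. By Lemma 2(b), the gain $m(i\,|\,B)$ of a balanced $m$ is the same for all $B$ with $g(i\,|\,B)=0$. After subtracting a modular function, all these gains are zero. Then $m$ is constant on $\mathcal A$ and on its complement, so the inequality defines a facet.

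## 4. Main result

**Theorem 3.** *The following hold for all sufficiently large $n$.*

*(a) The least number of local cones whose intersection is $\mathsf P$ satisfies*

$$2^{-10n}s_n\ \le\ \tau(n)\ \le\ n2^{1-n}s_n+1.$$

*(b) The polytope $\mathsf P$ has at least $2^{-28n}s_n$ pairwise disjoint facets, each of which has at most $2^{18n}$ vertices and is defined by an inequality of the form $\sum_{A\in\mathcal A}u(A)\le r$.*

The proof is in Appendix A and rests on the construction in Section 5. We have not optimized the constants. Both numbers in (b) are best possible up to a factor $2^{O(n)}$, because every facet has at least $2^n-n-1$ vertices.

Symmetry helps little. By (1), the vertices in any exact description by local cones fall into at least $2^{n^2/2-O(n\log n)}$ permutation types.

**Example 2.** For comparison, $2^n+1$ vertices meet all facets in the two classes of [7]. The inequalities of the first class are $\langle m,u\rangle\ge0$ with $m$ supermodular. They are tight at the zero imset.

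Those of the second class are $\sum_{A\in\mathcal A}u(A)\le1$, where $\mathcal A$ is a non-empty class of non-empty sets, closed under supersets. As in Example 1, a graph is tight exactly when all its gains vanish. Put $I=\{i:\{i\}\in\mathcal A\}$. If $I=\emptyset$, the empty graph is tight. Otherwise, take a tight graph and an ordering consistent with it. The first node of $I$ has its parent set in $\mathcal A$, so $N\setminus I\in\mathcal A$. Therefore the graph consisting of all arrows from $N\setminus I$ to $I$ is tight. There are at most $2^n$ such graphs.

Theorem 3 also bears on learning with a limited number of arrows, proposed in [8].

**Corollary 4.** *Let $0<\varepsilon<1/4$. For all sufficiently large $n$, some facet of $\mathsf P$ contains only structures with between $(\frac14-\varepsilon)n^2$ and $(\frac14+\varepsilon)n^2$ arrows.*

**Proof.** By the binomial tail bound, there is $\gamma>0$ such that, for large $n$, at most $n!\,2^{\binom n2-\gamma n^2}$ structures lie outside this range. By (1) and Theorem 3(a), this is less than $\tau(n)$. Apply Lemma 1. □

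Lifting an inequality from a sub-polytope preserves its tight vertices. Hence one cannot obtain all facets of $\mathsf P$ by lifting facets of the sub-polytope of structures with fewer than $(\frac14-\varepsilon)n^2$ arrows.

## 5. Facets that nearly prescribe a graph

### 5.1. Four conflicting nodes

Fix four nodes $W=\{a,b,c,e\}\subseteq N$. We say that a set $X\subseteq W$

- *enables* $c$ if $a\in X$ or $b\in X$;
- *enables* $e$ if $\{a,b\}\subseteq X$;
- *enables* $a$, and also $b$, if $\{c,e\}\subseteq X$.

Supersets of enabling sets are enabling, and $W\setminus\{w\}$ enables $w$ for each $w\in W$.

In any ordering of $W$, at most two nodes are enabled by their predecessors. Indeed, the first node is not enabled. If the second is, then the ordering begins with $a,c$ or with $b,c$, and the third is not. Exactly two nodes, those underlined, are enabled in the orderings

$$(a,\underline c,b,\underline e),\qquad(a,\underline c,e,\underline b),\qquad(a,b,\underline e,\underline c),\qquad(c,e,\underline a,\underline b).\tag{3}$$

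The same holds after interchanging $a$ and $b$.

### 5.2. Plans and their inequalities

Put $M=N\setminus W$. Choose an ordering $\pi$ of $M$ and an initial segment $Z$ of it, and put

$$V=M\setminus Z,\qquad U=V\cup W.$$

For $v\in M$, let $pre(v)$ be the set of its predecessors in $\pi$. For $v\in W$, put $pre(v)=Z$. Finally, for every $v\in U$ choose a set $C_v\subseteq pre(v)$. We call this collection of choices a *plan*.

The complementary sets $C_v$ and $pre(v)\setminus C_v$ are the two *patterns* of $v$. Their intersections with $Z$ are the two *keys* of $v$. The plan is *admissible* if none of its $2|U|$ keys is contained in another.

Assume the plan is admissible. Then each key belongs to one node and one pattern. A key has at least two elements, since a smaller subset of $Z$ lies in a key of every node of $U$. In particular $Z$, the complement of $\emptyset$, is not a key.

Let $K=C\cap Z$ be a key, where $C$ is a pattern of $v$. We say that a set $T\subseteq U$ *cancels* $K$ in the following cases.

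- For $v\in V$: either $T\cap pre(v)\subsetneq C\cap V$, or $T\cap pre(v)=C\cap V$ and $v\in T$.
- For $v\in W$: either $v\in T$, or $T\cap W$ does not enable $v$.

Let $\mathcal A$ consist of the sets $T\cup Y$, with $T\subseteq U$ and $Y\subseteq Z$, such that

1. $W\not\subseteq T$;
2. $Y$ contains a key;
3. if $Y$ is itself a key, then $T$ does not cancel it.

Let $g$ be the indicator of $\mathcal A$. It vanishes at $\emptyset$, at $N$ and at all singletons, while $g(Z)=1$. The keys ensure that a node of $V$ can gain only by using one of its own patterns.

**Lemma 5.** *Consider an admissible plan, a node $i$ and a set $B\subseteq N\setminus\{i\}$.*

*(a) If $i\in Z$, then $g(i\,|\,B)\le0$.*

*(b) If $i\in V$, then $g(i\,|\,B)=1$ if and only if $W\not\subseteq B$ and $B\cap pre(i)$ is a pattern of $i$.*

*(c) If $i\in W$ and $g(i\,|\,B)=1$, then $B\cap W$ enables $i$. Conversely, if $B\cap W$ enables $i\in W$ and $B\cap Z$ is a key of $i$, then $g(i\,|\,B)=1$.*

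**Proof.** Write $T=B\cap U$ and $Y=B\cap Z$. If $i\in Z$ and $B\in\mathcal A$, then $Y\cup\{i\}$ properly contains a key and so is not a key. Thus $B\cup\{i\}\in\mathcal A$, which proves (a).

Let $i\in U$. Under the conditions claimed to be sufficient in (b) and (c), we have $W\not\subseteq T$, and $Y$ is a key canceled by $T\cup\{i\}$ but not by $T$. So the gain is $1$.

Conversely, suppose $B\in\mathcal A$ and $B\cup\{i\}\notin\mathcal A$. Then $W\not\subseteq T$. If $W\subseteq T\cup\{i\}$, then $i\in W$ and $T\cap W=W\setminus\{i\}$ enables $i$. Otherwise $Y$ is a key canceled by $T\cup\{i\}$ but not by $T$. Let it come from the pattern $C$ of the node $v$.

If $v\in W$, then $v\notin T$ and $T\cap W$ enables $v$. Adding $i$ preserves enabling, so cancellation forces $i=v$.

If $v\in V$, then

$$T\cap pre(v)\subseteq(T\cup\{i\})\cap pre(v)\subseteq C\cap V.$$

Since $T$ does not cancel $Y$, both inclusions are equalities and $v\notin T$. Again cancellation forces $i=v$. Moreover, $B\cap pre(v)=Y\cup(C\cap V)=C$. □

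**Theorem 6.** *For every admissible plan, the inequality*

$$\sum_{A\in\mathcal A}u(A)\ \le\ |V|+2\tag{4}$$

*is valid for $\mathsf P$ and defines a facet. If $u_H$ lies on this facet, then $pa_H(v)\cap pre(v)$ is a pattern of $v$ for every $v\in V$.*

The proof is in Appendix B.

**Example 3.** A six-element set $Z$ has ten complementary pairs of three-element subsets. These supply keys for $W$ and for six more nodes. Thus, for $n=16$, any choice of the sets $C_v\cap V$ gives a facet (4) with right-hand side $8$. Its left-hand side is $0$ for both the complete and the empty graph.

## 6. Failure of the relaxation for BIC

A relaxation might be inexact for some linear functions and yet exact for all those arising from data. For the Bayesian information criterion (BIC) this does not happen.

Let all variables be binary, and let $D$ be a database of length $d$. By the formula in Section 4 of [8], one has $\mathrm{BIC}(H,D)=\kappa_D-\langle t_D,u_H\rangle$, where $\kappa_D$ does not depend on $H$ and

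$$t_D(A)=d\cdot\widehat m(A)-\frac{\ln d}{2}\big(2^{|A|}-|A|-1\big).\tag{5}$$

Here $\widehat m(A)$ is the relative entropy of the empirical marginal on $A$ with respect to the product of its one-dimensional marginals.

**Theorem 7.** *Let $\mathsf R$ be a non-empty set of vertices with $\mathsf P_{\mathsf R}\ne\mathsf P$. Then there are a binary database $D$ and a point $y\in\mathsf P_{\mathsf R}$ such that*

$$\kappa_D-\langle t_D,y\rangle>\max_H\mathrm{BIC}(H,D).$$

*In particular, for large $n$ this holds whenever $|\mathsf R|<2^{-10n}s_n$.*

The proof is in Appendix C. It superposes weak versions of the parity dependence used in [8, Example 3]. The database it produces may be very long.

## 7. Conclusions

For large $n$, describing the standard imset polytope by local cones requires a fraction $2^{-\Theta(n)}$ of all BN structures. The same is true if the description need only be exact for BIC with binary variables. Hence the facets cannot be classified by listing those through a few distinguished structures, as they can for three variables.

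This does not exclude other implicit descriptions of the facets. Nor is it a bound on running time, since dynamic programming optimizes over $\mathsf P$ in time polynomial in its dimension [5].

Two questions remain open.

1. Does $\frac1n\log_2(s_n/\tau(n))$ converge? Theorem 3 places its limit points in $[1,10]$.
2. How many local cones are needed to approximate $\mathsf P$ well? Our results concern exactness and give no lower bound on the size of the relaxation gap.

## Appendix A. The proof of Theorem 3

**The upper bound.** The value $u_H(N)$ is $0$ if some node $i$ has all other nodes as parents, and $1$ otherwise. In the first case, $u_H$ is the standard imset of the graph induced on $N\setminus\{i\}$, extended by zeros. So at most $ns_{n-1}$ vertices have $u(N)=0$.

A facet containing none of these vertices lies in the proper face $u(N)=1$ and therefore equals it. That face contains the empty graph. By Lemma 1, $\tau(n)\le ns_{n-1}+1$.

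Next, fix a node $i$. Take one graph for each structure over $N\setminus\{i\}$, and add $i$ with an arbitrary parent set and no children. By the criterion in Section 2.1, the resulting structures are distinct. Thus $s_n\ge2^{n-1}s_{n-1}$, which gives the upper bound in (a).

**Most plans are good.** Fix $W$, put $\ell=\lceil6\log_2n\rceil$, and let $\Omega$ be the set of plans with $|Z|=\ell$. Since $\binom{n-4}2\ge\binom n2-4n$, (1) gives

$$|\Omega|=(n-4)!\;2^{\binom{n-4}2-\binom\ell2+4\ell}\ \ge\ \frac{2^{4\ell}\,s_n}{n^4\,2^{4n+\ell^2}}.\tag{A.1}$$

Choose a plan uniformly from $\Omega$. Conditionally on $\pi$, two keys of different nodes are independent uniform subsets of $Z$. The first is contained in the second with probability $(3/4)^\ell$. Two keys of the same node are comparable only if one is empty, and that key is then contained in the keys of the other nodes too. So the plan is inadmissible with probability at most $4n^2(3/4)^\ell=o(1)$.

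Call an ordering $\sigma$ of $M$ *compatible* with the plan if every $v\in V$ is preceded in $\sigma$ by all nodes of one of its patterns. For $v\in M$, let $I_v$ be the set of nodes of $pre(v)$ that follow $v$ in $\sigma$. Then

$$inv(\pi,\sigma)=\sum_{v\in M}|I_v|$$

is the number of pairs ordered differently by $\pi$ and $\sigma$.

Given $\pi$, the numbers $|I_v|$ determine $\sigma$, as one sees by inserting the nodes in the order $\pi$. Consequently,

$$\sum_\sigma(3/4)^{inv(\pi,\sigma)}\le4^n,\qquad \big|\{\sigma:\ inv(\pi,\sigma)\le6n\}\big|\le\binom{7n}{n}\le\Big(\frac{7^7}{6^6}\Big)^n\le20^n.\tag{A.2}$$

Fix $\pi$ and $\sigma$. Compatibility requires, for each $v\in V$, that $C_v$ contain $I_v$ or be disjoint from it. These events are independent and have probabilities at most $2^{1-|I_v|}$. The nodes of $Z$ contribute at most $\ell^2$ to $inv(\pi,\sigma)$. Therefore $\sigma$ is compatible with probability at most $2^{n+\ell^2-inv(\pi,\sigma)}$.

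Write $\frac12=\frac23\cdot\frac34$ and use (A.2). The probability that some compatible $\sigma$ has $inv(\pi,\sigma)>6n$ is at most

$$2^{n+\ell^2}(2/3)^{6n}4^n=2^{\ell^2}(512/729)^n=o(1).$$

Call a plan *good* if it is admissible and every compatible $\sigma$ has $inv(\pi,\sigma)\le6n$. For large $n$, at least half of the plans in $\Omega$ are good.

By Theorem 6, every good plan defines a facet. If $u_H$ lies on this facet, then any ordering consistent with $H$ restricts to a compatible ordering of $M$.

**A vertex lies on few of these facets.** Fix a vertex $u_H$ and an ordering consistent with $H$, and let $\sigma$ be its restriction to $M$. We count the good plans whose facet contains $u_H$.

Since $inv$ is symmetric, (A.2) leaves at most $20^n$ choices of $\pi$. Given $\pi$, Theorem 6 leaves at most two choices of $C_v$ for each $v\in V$. There are $2^{4\ell}$ choices of the sets $C_w$ with $w\in W$. So there are at most $40^n2^{4\ell}$ such plans.

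By (A.1), any set of vertices meeting the facets of all good plans has size at least

$$\frac{|\Omega|/2}{40^n2^{4\ell}}\ \ge\ \frac{s_n}{2n^4\,2^{\ell^2}\,640^n}\ \ge\ 2^{-10n}s_n\tag{A.3}$$

for large $n$. Together with Lemma 1, this completes (a).

**These facets have few vertices.** Fix a good plan. Any graph $H$ on its facet is specified by the following data.

- The restriction $\sigma$ to $M$ of an ordering consistent with $H$: at most $20^n$ choices.
- The arrows within $M$ that agree with $\pi$. Each $v\in V$ uses one of two patterns, and the other such arrows lie within $Z$: at most $2^{n+\ell^2}$ choices.
- The arrows within $M$ that disagree with $\pi$. They join pairs ordered differently by $\pi$ and $\sigma$: at most $2^{6n}$ choices.
- The arrows meeting $W$: at most $3^{4n}$ choices.

The product is $207360^n\,2^{\ell^2}$, which is at most $2^{18n}$ for large $n$.

Finally, take a maximal family of pairwise disjoint facets of good plans. Faces that intersect share a vertex, so the vertices of this family meet the facet of every good plan. By (A.3), the family has at least $2^{-10n}s_n/2^{18n}$ members. This proves (b). □

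## Appendix B. The proof of Theorem 6

**Validity.** Since $g(N)=g(\emptyset)=0$, the left-hand side of (4) at $u_H$ is the sum of the $g$-gains in $H$. Every gain is $-1$, $0$ or $1$. By Lemma 5(a), no node of $Z$ has gain $1$. By Lemma 5(c) and Section 5.1, at most two nodes of $W$ do. This proves (4).

In a tight graph, every node of $V$ must have gain $1$. Lemma 5(b) then gives the last assertion of the theorem.

**A supply of tight graphs.** We use two kinds of orderings of $N$.

- (O1) First $\pi$, then an ordering of $W$ from (3), possibly with $a$ and $b$ interchanged.
- (O2) For a chosen $i\in M$: first $\pi$ with $i$ omitted, then $a,c,b,e$, and finally $i$.

In each of them, every $v\in U$ is preceded by one of its patterns. For (O2) this holds because the two patterns of $v$ are disjoint, so one of them avoids $i$.

Give each $v\in V$ such a pattern as its parent set. Give each of the two enabled nodes of $W$ such a pattern together with its predecessors in $W$. Give the remaining nodes no parents, so that their gains are $0$. By Lemma 5, this graph is tight. The zero imset is not tight, so Lemma 2 applies.

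Let $m$ be balanced. Subtracting a modular function and then a multiple of $g$, we may assume

$$m(\emptyset)=m(Z)=0,\qquad m(\{i\})=0\quad\text{for all }i\in N.\tag{B.1}$$

By Lemma 2(a), it suffices to prove $m=0$. Each step below applies Lemma 2(b) to the tight graphs just constructed.

**Step 1: the nodes of $Z$.** Use (O2) with $z\in Z$ last. Its parent set is empty. By (B.1),

$$g(B)=g(B\cup\{z\})\quad\text{implies}\quad m(B)=m(B\cup\{z\})$$

for every $B\subseteq N\setminus\{z\}$.

For $T\subseteq U$, put $m_0(T)=m(T)$ and $m_1(T)=m(T\cup Z)$. By Lemma 5(a), $g(T\cup Y)$ is non-decreasing in $Y\subseteq Z$. If its value is $0$, we can shrink $Y$ to $\emptyset$ without changing it. If its value is $1$, we can enlarge $Y$ to $Z$ without changing it. Hence

$$m(T\cup Y)=m_j(T),\qquad\text{where } j=g(T\cup Y).\tag{B.2}$$

**Step 2: the nodes of $W$ that are not enabled.** Use (O1). Let $w\in W$ be a node not enabled in the ordering, and let $X\subseteq W$ be a set of its predecessors. Then $X\cup\{w\}\ne W$.

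For $J\subseteq V$, the parent sets $\emptyset$, $J\cup X$ and $J\cup X\cup Z$ all give $w$ the $g$-gain $0$. The first gives the $m$-gain $0$ by (B.1). Therefore

$$m_j(J\cup X\cup\{w\})=m_j(J\cup X)\qquad\text{for } j=0,1.$$

By (3), this applies to

- $w=c$ and $X=\emptyset$;
- $w=a$ and $X\subseteq\{b,c\}$;
- $w=b$ and $X\subseteq\{a,c\}$;
- $w=e$ and either $X\subseteq\{a,c\}$ or $X\subseteq\{b,c\}$.

Every subset of $W$ not containing $\{a,b,e\}$ can be built from $\emptyset$ by these steps, adding its elements in the order $c,a,b,e$. Thus, for $J\subseteq V$, $X\subseteq W$ and $j=0,1$,

$$m_j(J\cup X)=m_j(J)\qquad\text{whenever }\{a,b,e\}\not\subseteq X.\tag{B.3}$$

**Step 3: the enabled nodes of $W$.** Each $w\in\{b,c,e\}$ comes last in some ordering (O1), where its $g$-gain is $1$. Let $J\subseteq V$, and let $X\subseteq W\setminus\{w\}$ enable $w$. By Lemma 5(c), the parent set $J\cup X\cup C_w$ also has $g$-gain $1$. By (B.2), its $m$-gain is

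$$\gamma_w=m_1(J\cup X)-m_0(J\cup X\cup\{w\}).\tag{B.4}$$

By Lemma 2(b), $\gamma_w$ does not depend on $J$ or $X$. We substitute in (B.4), using (B.3) throughout.

- Take $w=c$ and $X=\{a\}$. Then $\gamma_c=m_1(J)-m_0(J)$. For $J=\emptyset$ this is $0$ by (B.1). So $\gamma_c=0$, and $m_1(J)=m_0(J)=m(J)$ for every $J\subseteq V$.
- Take $w=b$. The choice $X=\{c,e\}$ gives $\gamma_b=0$. Then $X=\{a,c,e\}$ gives $m_0(J\cup W)=m(J)$.
- Take $w=e$. The choice $X=\{a,b,c\}$ now gives $\gamma_e=0$. Then $X=\{a,b\}$ gives $m_0(J\cup\{a,b,e\})=m(J)$.
- Take $w=c$ and $X=\{a,b,e\}$. This gives $m_1(J\cup\{a,b,e\})=m_0(J\cup W)=m(J)$.

Since $g$ vanishes on all supersets of $W$, these identities and (B.3) cover every value occurring in (B.2). Hence

$$m(A)=m(A\cap V)\qquad\text{for all }A\subseteq N.\tag{B.5}$$

**Step 4: the nodes of $V$.** We show, by induction along $\pi$, that $m(A)$ does not depend on whether $v\in A$, for each $v\in V$.

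Use (O2) with $v$ last, and let $J\subseteq V$ be any set of nodes following $v$ in $\pi$. By Lemma 5(b), both $C_v\cup J$ and $C_v$ give $v$ the $g$-gain $1$. Therefore

$$m(v\,|\,C_v\cup J)=m(v\,|\,C_v).$$

By (B.5) and the induction hypothesis, $m$ does not depend on the nodes of $pre(v)\cup W$. So the equation reduces to $m(v\,|\,J)=m(v\,|\,\emptyset)$, which is $0$ by (B.1). For the same reason, it follows that $m(v\,|\,B)=0$ for every $B\subseteq N\setminus\{v\}$. This completes the induction.

Thus $m$ is constant, and $m=0$ by (B.1). □

## Appendix C. The proof of Theorem 7

Choose $y\in\mathsf P_{\mathsf R}\setminus\mathsf P$. By separation, there is a function $t$ with

$$\langle t,y\rangle<\min_H\langle t,u_H\rangle.\tag{C.1}$$

Since $y\in\mathsf L$, we may subtract a modular function and assume that $t$ vanishes on sets of size at most one. By Möbius inversion,

$$t(A)=\sum_{S\subseteq A,\ |S|\ge2}\beta_S$$

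for some reals $\beta_S$. After positive scaling, we may assume $|\beta_S|\le1$.

Code the values of the variables by $\pm1$, and put $\chi_S(x)=\prod_{i\in S}x_i$. We keep $n$ fixed, let $d\to\infty$, and put $\eta=\sqrt{(\ln d)/d}$. For large $d$,

$$p(x)=2^{-n}\Big(1+\eta\sum_{|S|\ge2}\sqrt{1+\beta_S}\;\chi_S(x)\Big)$$

is a probability distribution. By rounding, choose a database $D$ of length $d$ in which the count of each $x$ differs from $d\,p(x)$ by at most one. The empirical mean $\theta_S$ of $\chi_S$ then satisfies

$$\theta_S=\eta\sqrt{1+\beta_S}+O(1/d)\quad\text{for }|S|\ge2,\qquad \theta_S=O(1/d)\quad\text{for }|S|=1.$$

The empirical marginal on $A$ is $2^{-|A|}\big(1+\sum_{\emptyset\ne S\subseteq A}\theta_S\chi_S\big)$. Let $f(A)$ be its relative entropy with respect to the uniform distribution. The functions $\chi_S$ are orthonormal under the uniform distribution, and $(1+\xi)\ln(1+\xi)=\xi+\xi^2/2+O(|\xi|^3)$. This gives the usual quadratic expansion

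$$f(A)=\frac12\sum_{\emptyset\ne S\subseteq A}\theta_S^2+O(\eta^3).$$

Since $\widehat m(A)=f(A)-\sum_{i\in A}f(\{i\})$ and $d\eta^3\to0$, we obtain

$$d\cdot\widehat m(A)=\frac{\ln d}2\sum_{S\subseteq A,\ |S|\ge2}(1+\beta_S)+o(1).$$

The sum has $2^{|A|}-|A|-1$ terms. By (5), $2t_D/\ln d$ therefore converges to $t$. The minimum in (C.1) is over finitely many graphs, so for large $d$ the strict inequality (C.1) holds with $t_D$ in place of $t$. This is the required inequality. The last assertion of the theorem follows from Theorem 3(a). □

## References

[1] J.I. Coons, B. Hollering, N. Chakrabarty Paul, Polyhedral geometry of degree-bounded characteristic imset polytopes, arXiv:2611.09633, 2026.

[2] J. Cussens, D. Haws, M. Studený, Polyhedral aspects of score equivalence in Bayesian network structure learning, Mathematical Programming 164 (2017) 285–324.

[3] J. Cussens, M. Järvisalo, J.H. Korhonen, M. Bartlett, Bayesian network structure learning with integer programming: polytopes, facets and complexity, Journal of Artificial Intelligence Research 58 (2017) 185–229.

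[4] B. Hollering, J. Johnson, L. Solus, Hyperplane representations of interventional characteristic imset polytopes, arXiv:2404.18500, 2024.

[5] T. Silander, P. Myllymäki, A simple approach for finding the globally optimal Bayesian network structure, in: Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence, AUAI Press, 2006, pp. 445–452.

[6] M. Studený, Probabilistic Conditional Independence Structures, Springer-Verlag, 2005.

[7] M. Studený, J. Vomlel, On open questions in the geometric approach to structural learning Bayesian nets, International Journal of Approximate Reasoning 52 (2011) 627–640.

[8] M. Studený, J. Vomlel, R. Hemmecke, A geometric view on learning Bayesian network structures, International Journal of Approximate Reasoning 51 (2010) 573–586.

[9] T. Verma, J. Pearl, Equivalence and synthesis of causal models, in: Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence, Elsevier, 1991, pp. 220–227.

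[10] J. Xi, R. Yoshida, The characteristic imset polytope of Bayesian networks with ordered nodes, arXiv:1206.0406, 2012.

[11] G.M. Ziegler, Lectures on Polytopes, Springer-Verlag, 1995.
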